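# Zeta function of learning theory for wide networks and normalized volume of the hidden unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian generalization error of a hierarchical model is governed by the maximum pole $-\lambda$ of its zeta function. We consider sums of $p$ copies of an arbitrary analytic unit, and show that, as $p\to\infty$, $2\lambda$ is asymptotic to the inverse function of an isoperimetric exponent of a single unit. For equivariant, convolutional and low rank networks we obtain $\lambda\sim Cp^{k/(k+1)}$. Here $k$ is the dimension of a ring of invariants, and $C$ is given by a real form of the normalized volume of K-stability theory. For inputs on an algebraic cone the same law holds, and $C$ has the value suggested by the ordinary blowing-up exactly when the cone is Chow semistable. For irreducible finite symmetry groups and the zero target, we find the pole and its order exactly for all large $p$.

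**Keywords** zeta function, generalization error, equivariant networks, normalized volume, Chow stability.

## 1 Introduction

Most learning machines are built by repeating one component many times. The component may be a neuron, a convolution filter, an attention head or a small network. When there are more components than the true function needs, the model is singular. Its Bayesian generalization error is then asymptotically $\lambda$ divided by the sample size, where $-\lambda$ is the maximum pole of the zeta function [24]. It is therefore a basic problem to know how $\lambda$ depends on the size of the machine (see [25]), and which properties of the component and of the data decide this dependence.

Aoyagi [1] solved this problem for one input, one output and $p$ hidden units, with an activation whose Taylor exponents are $1,Q+1,2Q+1,\dots$. Her formula gives $\lambda\sim\sqrt{p/(2Q)}$. Several outputs were treated in [2]. For wide nonlinear networks with several inputs, the published results known to us are upper bounds [23, 3, 15]. There are two obstacles to going further.

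(1) A lower bound for $\lambda$ must control every chart of a resolution, in a space whose dimension grows with $p$. A resolution made for one kind of unit says little about another.

(2) It is not clear what the answer should be. The natural upper bound shrinks all inner weights of the redundant units at one rate. We shall see that this can give the wrong leading term, even for a very small convolutional unit.

In this paper, we replace the problem for $p$ units by a problem for one unit: how small can a generalized Vandermonde determinant be on a set of given volume? This reduction holds for every analytic unit (Main Theorem 1). We solve the reduced problem asymptotically for structured weights (Main Theorem 2) and for structured data (Main Theorem 3). The factor $1/Q$ in [1] turns out to be the normalized volume, in the sense of Li [16], of the orbifold $\mathbb C/(\mathbb Z/Q)$. Main Theorem 4 extends the exact formula of [1] for units at the origin, with its rule for the order, to irreducible groups in any dimension.

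Several ideas come from elsewhere. The greedy choice of points is that of Leja, and conditioning on the chosen points is the sample compression argument of [17]. Our exponent belongs to a nonconcentration inequality in the sense of [12]. It is akin to the invariants by which Vandermonde determinants enter K-stability in [5, 11]. The Yomdin–Gromov lemma was applied to Tarry's problem in [4]. We compare colength with multiplicity as in [6], and the toric minimization is that of [20].

## 2 Main Theorems and poles of the zeta function for wide networks

Let $q$ be an input distribution with compact support in $\mathbb R^N$, and $\mathcal H$ the real Hilbert space of square integrable vector valued functions. Let $B\subset\mathbb R^d$ be a closed ball about $0$. Denote Lebesgue measure by $|S|$, normalized by $|B|=1$.

A *unit* is a tuple of analytic maps $\phi_1,\dots,\phi_M$ from a neighborhood of $B$ to $\mathcal H$. We assume that their values on $B$ span a space of infinite dimension. The network of width $p$ is
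$$f_{a,\mathbf b}=\sum_{m=1}^p\sum_{l=1}^M a_{ml}\,\phi_l(b_m),\qquad a\in[-1,1]^{pM},\quad \mathbf b=(b_1,\dots,b_p)\in B^p .$$
The true function $f^*$ is a network of fixed width $r<p$. With standard Gaussian noise, the Kullback function is $\frac12\|f_{a,\mathbf b}-f^*\|^2$. Let $-\lambda$ be the maximum pole of $\int\|f_{a,\mathbf b}-f^*\|^{2z}\,da\,d\mathbf b$ and $\theta$ its order. By resolution of singularities [24],
$$\operatorname{Vol}\{\|f_{a,\mathbf b}-f^*\|\le\epsilon\}\asymp\epsilon^{2\lambda}|\log\epsilon|^{\theta-1}\qquad(\epsilon\to0). \tag{1}$$
Every smooth positive prior on this parameter set gives the same $\lambda$ and $\theta$.

### 2.1 Arbitrary units

For a compact set $S\subset B$, put $\Phi(S)=\{\phi_l(b)\mid b\in S,\ 1\le l\le M\}$ and
$$\Delta_n(S)=\max\{\|u_1\wedge\dots\wedge u_n\|\mid u_i\in\Phi(S)\},\qquad\Delta_0=1 .$$
Define
$$\kappa_n=\inf\Big\{\kappa\ge0\ \Big|\ \inf_{|S|>0}\Delta_n(S)/|S|^{\kappa}>0\Big\},\qquad n(p)=\max\{n\mid\kappa_n\le p\}.$$
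The sequence $\kappa_n$ is nondecreasing.

For $y\in B$, let $\mathcal O_j(y)$ be the span of the derivatives of the $\phi_l$ at $y$ of orders at most $j$. Set
$$o_i(y)=\min\{j\mid\dim\mathcal O_j(y)\ge i\},\qquad \omega_n=\max_{y\in B}\,(o_1(y)+\dots+o_n(y)).$$
Each $o_i$ is finite by analyticity and is upper semicontinuous, so $\omega_n<\infty$.

**Main Theorem 1** *For every unit we have the following.*

(1) $\ n(p)-n(p)^2/p\ \le\ 2\lambda\ \le\ n(p)+1+r(d+M)$.

(2) $\ \omega_n/d\le\kappa_n\le\omega_n$.

(3) *As $p\to\infty$, we have $n(p)\to\infty$ and $n(p)=O(p^{d/(d+1)})$. Hence $2\lambda\sim n(p)$.*

Thus the growth of $\lambda$ can be read from the ranks of the Taylor coefficients of one unit.

**Remark 1** If $d=1$, then $\kappa_n=\omega_n$ and $2\lambda=n(p)+O(1)$. For the unit of [1], we have $\kappa_n=Q(n^2-n)/2+n$. So $n(p)$ is the integer $\tilde n_0$ in Main Theorem 1 of [1], with $s_0=p$.

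**Example 1** Take the unit $\tanh(b\cdot x+b_0)$. Suppose that the support of $q$ is a compact connected analytic manifold whose Zariski closure has dimension $k\ge1$. Then $\lambda\asymp p^{k/(k+1)}$ (see Section 3.3). The exponent is set by the algebraic dimension of the data, which may exceed the dimension of the manifold.

### 2.2 Structured weights

From now on, $\sigma$ is analytic on $\mathbb R$ with Taylor series $\sum_{i\ge0}\alpha_iz^{Qi+1}$, where all $\alpha_i\ne0$. For $\tanh$ we have $Q=2$.

Let $G\subset O(N)$ be a closed subgroup and $\tau:G\to O(M)$ a continuous representation. Let $\pi:\mathbb R^d\to\mathbb R^N$ be a homogeneous polynomial map of positive degree. Assume that the support of $q$ has an interior point, and consider
$$\phi_l(b)(x)=\int_G\tau(\gamma)e_l\ \sigma(\gamma\pi(b)\cdot x)\,d\gamma . \tag{2}$$
The average over $G$ makes the network equivariant. The map $\pi$ describes a factorization of the weights.

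Let $R\subset\mathbb R[b]$ be spanned by the $f\circ\pi$, where $f$ is a homogeneous $G$-invariant polynomial of degree divisible by $Q$. Let $V$ be spanned by the $g\circ\pi$, where $g:\mathbb R^N\to\mathbb R^M$ is a homogeneous equivariant polynomial map whose degree is one of $1,Q+1,2Q+1,\dots$. Assume $V\ne0$. The algebra $R$ is graded and finitely generated. Put
$$k=\dim R,\qquad \mu=\max_b\dim\{g(b)\mid g\in V\},$$
and let $\mathfrak m$ be the homogeneous maximal ideal of $R$.

A *test* is a sequence $(S_\nu,t_\nu)$ of compact sets $S_\nu\subset B$ of positive measure and positive numbers $t_\nu\to0$. Its *cost* is $\limsup\log|S_\nu|/\log t_\nu$. Its *ideal* consists of the limits of all convergent sequences $f_\nu\in R$ of bounded degree with $\sup_{S_\nu}|f_\nu|=O(t_\nu)$.

For an ideal $J\subset R$, let $c(J)$ be the infimum of the costs of the tests whose ideal contains $J$. If only constant sequences $f_\nu$ were allowed, this would be the real log canonical threshold $\operatorname{rlct}(J)$. We allow perturbations because real thresholds are not semicontinuous [22]. Define the *real normalized volume* by
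$$\mathfrak v(R)=\inf_J\ c(J)^k\,e(J),\qquad e(J)=\lim_{s\to\infty}k!\,s^{-k}\dim R/J^s ,$$
where $J\subset\mathfrak m$ runs over homogeneous ideals of finite codimension. Write $\operatorname{lct}(J)$ for the log canonical threshold of $J\mathbb C[b]$. For a weight vector $w$, put $|w|=\sum w_i$.

**Main Theorem 2**

(1) *For the unit (2), we have $0<\mathfrak v(R)<\infty$ and*
$$\lim_{p\to\infty}\frac{(2\lambda)^{k+1}}{p^k}=\frac{(1+1/k)^k}{k!}\,\mu\,\mathfrak v(R).$$

(2) *For every $J$ as above, $\operatorname{lct}(J)\le c(J)\le\operatorname{rlct}(J)$.*

(3) *Let $G$ be finite and $\pi$ the identity. Let $\Gamma\subset GL_N(\mathbb C)$ be generated by $G$ and the scalar $Q$-th roots of unity. Then $k=N$ and $\mathfrak v(R)=N^N/\#\Gamma$.*

(4) *Suppose that $R\otimes\mathbb C$ is spanned by monomials $z^\alpha$, $\alpha\in\Sigma$, in linear coordinates of $\mathbb C^d$ which are permuted by complex conjugation. Then*
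$$\mathfrak v(R)=\inf_{w>0}|w|^k\operatorname{vol}(w),\qquad\operatorname{vol}(w)=\lim_{s\to\infty}k!\,s^{-k}\,\#\{\alpha\in\Sigma\mid w\cdot\alpha<s\}.$$

**Remark 2** By Liu's theorem [18], the normalized volume of a complex klt singularity of dimension $k$ is $\inf\operatorname{lct}(J)^ke(J)$, with the threshold taken on the singularity. This explains our terminology. For trivial $G$, part (3) gives the leading term of the upper bounds in [23, 3, 15].

**Example 2** Let $G=SO(2)$ translate signals on the circle having frequencies $1$ and $2$. Take $\sigma=\tanh$, $\pi$ the identity, and one invariant output. This is a convolutional network with average pooling.

In Fourier coordinates, the invariants are generated by $|z_1|^2$, $|z_2|^2$, $z_1^2\bar z_2$ and $\bar z_1^2z_2$, with one relation. The algebra $R$ is the even part, so $k=3$ and $\mu=1$. Giving $z_i$ and $\bar z_i$ the weight $w_i$, we get
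$$\mathfrak v(R)=\min\frac{2(w_1+w_2)^3}{w_1w_2(2w_1+w_2)}=3\sqrt3,\qquad(2\lambda)^4\sim\frac{32\sqrt3}{27}\,p^3 .$$
The minimum is at the irrational ratio $w_2/w_1=\sqrt3-1$. Equal weights give the larger value $16/3$.

**Example 3** For rank one filters $\pi(u,v)=uv^{\mathsf T}$ of size $N_1\times N_2$, with $N_1\le N_2$ and trivial $G$, we have $k=N_1+N_2-1$ and $\mu=M$. Since $\operatorname{vol}(w)$ is convex, we may take $w$ constant on each factor. This gives $\mathfrak v(R)=N_1^k\binom{k-1}{N_1-1}/Q$.

### 2.3 Structured data

Let $X\subset\mathbb C^N$ be an irreducible algebraic cone of dimension $k\ge1$ whose real points are Zariski dense. Suppose that the support of $q$ is the set of real points of $X$ in a closed ball about $0$. Take the ordinary unit $\phi_l(b)(x)=e_l\,\sigma(b\cdot x)$.

For real orthonormal coordinates $x_1,\dots,x_N$ and weights $w>0$, put
$$\operatorname{vol}_X(w)=\lim_{s\to\infty}k!\,s^{-k}\dim\operatorname{span}\{x^\alpha|_X\mid w\cdot\alpha\le s\}.$$
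Let $\mathfrak v(X)$ be the infimum of $|w|^k\operatorname{vol}_X(w)$ over all such coordinates and weights.

**Main Theorem 3** *We have*
$$\lim_{p\to\infty}\frac{(2\lambda)^{k+1}}{p^k}=\frac{(1+1/k)^k}{k!}\,\frac MQ\,\mathfrak v(X),\qquad k^k\deg X\le\mathfrak v(X)\le N^k\deg X .$$
*The equality $\mathfrak v(X)=N^k\deg X$ holds if and only if $\mathbb P(X)\subset\mathbb P^{N-1}$ is Chow semistable.*

### 2.4 Exact values

**Main Theorem 4** *In the situation of Main Theorem 2 (3), let $Q\le2$ and $f^*=0$. Assume that $\Gamma\subset O(N)$ is nontrivial and acts irreducibly on $\mathbb R^N$. Let $V_i$ be the part of $V$ of degree $i$, and put*
$$n_j=\sum_{i\le j}\dim V_i,\qquad D_j=\sum_{i\le j}i\dim V_i .$$
*Define $j$ by $D_{j-1}\le Np<D_j$. Then, for all sufficiently large $p$,*
$$2\lambda=n_{j-1}+\frac{Np-D_{j-1}}{j},\qquad\theta=\begin{cases}2,&\text{if }D_{j-1}=Np,\\1,&\text{otherwise.}\end{cases}$$

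**Remark 3** For $N=M=1$ and $\tanh$, this is the formula for $\lambda_0$ and its order in [1]. The theorem also covers permutation equivariant networks on the hyperplane $\sum x_i=0$. We do not compute how large $p$ must be. Main Theorems 1–3 determine the leading term in $p$, but not the exact pole or its order.

## 3 Proof of Main Theorem 1

Constants in $\lesssim$ and $\asymp$ may depend on $n$, $p$ and the finite dimensional spaces in use. They never depend on $S$, $\epsilon$, $t$ or $\nu$. We write $\Delta_n(\mathbf b)$ for $\Delta_n(\{b_1,\dots,b_p\})$.

We use van der Corput's sublevel estimate [8]. If $|g^{(j)}|\ge1$ on an interval and $j\ge1$, then the measure of the part of the interval where $|g|\le t$ is at most
$$C_j\,t^{1/j}. \tag{3}$$
By Fubini's theorem, the same holds for a directional derivative on a convex subset of $B$.

**Lemma 1** *Let $0=E_0\subset\dots\subset E_{n-1}$ be subspaces with $\dim E_i=i$, and let $\rho_1\ge\dots\ge\rho_n$. Suppose that $\operatorname{dist}(u,E_{i-1})\le\rho_i$ for all $u\in\Phi(S)$ and $i\le n$. Then $\Delta_n(S)\le n^n\rho_1\cdots\rho_n$.*

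**Proof** Take an orthonormal basis $v_i$ adapted to the flag. Each $u$ equals $\sum_{i<n}c_iv_i+u'$ with $|c_i|\le\rho_i$ and $\|u'\|\le\rho_n$. A wedge of $n$ such vectors expands into $n^n$ terms. A nonzero term uses each $v_i$ at most once, so its norm is at most $\rho_1\cdots\rho_n$. Q.E.D.

Choose $u_1,u_2,\dots\in\Phi(S)$ greedily, so that $u_i$ has the largest distance from $E_{i-1}=\operatorname{span}(u_1,\dots,u_{i-1})$. Call this distance the *greedy number* $\rho_i(S)$. These numbers are nonincreasing, and Lemma 1 gives
$$\rho_1(S)\cdots\rho_n(S)\le\Delta_n(S)\le n^n\rho_1(S)\cdots\rho_n(S). \tag{4}$$
If $|S|>0$, they are positive by analyticity. These statements and the next lemma also hold for units whose span has finite dimension at least $n$.

**Lemma 2** *Let $A\subset B$ be compact, and suppose that $\Delta_n(S)\gtrsim|S|^\kappa$ for all compact $S\subset A$, where $\kappa>0$. If $0<\vartheta\kappa<p-n$, then $\int_{A^p}\Delta_n(\mathbf b)^{-\vartheta}d\mathbf b<\infty$.*

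**Proof** The set $\{\Delta_n(\mathbf b)=0\}$ is null by analyticity. Suppose $0<\Delta_n(\mathbf b)\le t$, and apply the greedy choice to $\{b_1,\dots,b_p\}$. It selects an ordered list of $n$ indices $(m,l)$.

There are finitely many such lists. Fix one, and fix the values of $n$ points $b_m$ including all those in the list. This determines the $E_i$ and $\rho_i$, with $\rho_1\cdots\rho_n\le t$. The other $p-n$ points lie in
$$S=\{b\in A\mid\operatorname{dist}(\phi_l(b),E_{i-1})\le\rho_i\ \text{ for all } l \text{ and } i\le n\}.$$
By Lemma 1, $|S|^\kappa\lesssim\Delta_n(S)\lesssim t$. Hence $\{\Delta_n(\mathbf b)\le t\}$ has measure $\lesssim t^{(p-n)/\kappa}$. Q.E.D.

### 3.1 Step 1

Let $n=n(p)$. For the lower bound in (1) we may assume $0<n<p$. For fixed $\mathbf b$, integrate first over the $n$ coefficients $a_{ml}$ whose vectors realize $\Delta_n(\mathbf b)$. For $0<\vartheta\le1$, this gives
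$$\operatorname{Vol}\{a\mid\|f_{a,\mathbf b}-f^*\|\le\epsilon\}\lesssim\min\{1,\epsilon^n/\Delta_n(\mathbf b)\}\le\epsilon^{n\vartheta}\Delta_n(\mathbf b)^{-\vartheta}.$$
Lemma 2 applies with every $\kappa>p$. So $2\lambda\ge n\vartheta$ for every $\vartheta<1-n/p$.

### 3.2 Step 2

Let $n=n(p)+1$. Since $\kappa_n>p$, there is a sequence of sets $S$ of positive measure with $\Delta_n(S)/|S|^p\to0$. Put $\epsilon=\rho_n(S)$, which tends to $0$ by (4). Place $p-r$ units in $S$, and let $f'_a$ be their sum.

Let $v_i$ be an orthonormal basis adapted to the greedy flag of $S$. The linear map $a\mapsto(\langle f'_a,v_i\rangle)_{i<n}$ sends $[-\frac12,\frac12]^{(p-r)M}$ into a box with sides $\lesssim\rho_i(S)$. This box is covered by $\lesssim\Delta_n(S)/\epsilon^n$ cubes of side $\epsilon$. One cube has a preimage of volume $\gtrsim\epsilon^n/\Delta_n(S)$. Subtract from this preimage one of its points. The resulting set lies in $[-1,1]^{(p-r)M}$, and $\|f'_a\|\lesssim\epsilon$ on it.

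Keep the remaining $r$ units within $\epsilon$ of the true parameters. Then
$$\operatorname{Vol}\{\|f_{a,\mathbf b}-f^*\|\le C\epsilon\}\gtrsim\epsilon^{r(d+M)}\,|S|^p\,\epsilon^n/\Delta_n(S)\gtrsim\epsilon^{n+r(d+M)}.$$
This proves part (1).

### 3.3 Step 3

Fix $y\in B$ and a flag $E_i$, $\dim E_i=i$, which refines the spaces $\mathcal O_j(y)$. With $o_i=o_i(y)$ and $\mathcal O_{-1}=0$, we have $\mathcal O_{o_i-1}\subset E_{i-1}$ and $E_i\subset\mathcal O_{o_i}$.

Let $S$ be the part of $B$ within distance $t$ of $y$. Then $|S|\gtrsim t^d$, and Taylor's formula and Lemma 1 give $\Delta_n(S)\lesssim t^{o_1+\dots+o_n}$. Hence $\kappa_n\ge\omega_n/d$.

Next let $\xi\in E_i$ be a unit vector. Some $\langle\phi_l,\xi\rangle$ has a nonzero directional derivative at $y$ of order at most $o_i$. By compactness of the sphere, such a derivative can be chosen uniformly bounded below on a ball $U_y$ about $y$ which is independent of $\xi$ and of $i\le n$. For $S\subset U_y\cap B$, estimate (3) gives
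$$\max_l\sup_S|\langle\phi_l,\xi\rangle|\gtrsim|S|^{o_i}.$$
Choose $\xi$ orthogonal to the first $i-1$ greedy vectors of $S$. Then $\rho_i(S)\gtrsim|S|^{o_i}$, so $\Delta_n(S)\gtrsim|S|^{\omega_n}$. Finitely many $U_y$ cover $B$, and one of them contains a fixed fraction of any given $S$. This proves part (2).

Since $\dim\mathcal O_j\le M\binom{j+d}d$, we have $\omega_n\ge Cn^{1+1/d}$ for large $n$, with $C>0$. Together with $\omega_n<\infty$, this proves part (3).

**The end of the proof of Main Theorem 1**

We now verify Example 1. Let $h(j)\asymp j^k$ be the dimension of the polynomials of degree at most $j$ restricted to the manifold. The derivatives of order $j$ of the unit are $x^\alpha\tanh^{(j)}(b\cdot x+b_0)$ with $|\alpha|\le j$. Thus $\dim\mathcal O_j(0)\le h(j)$.

By Rolle's theorem and induction, $\tanh^{(j)}$ is a polynomial in $\tanh$ with simple roots. So consecutive derivatives have no common real zero. Multiplication by a nonzero analytic function on a connected manifold is injective. Hence $\dim\mathcal O_j(y)\ge h(j-1)$ for every $y$. Therefore $\omega_n\asymp n^{1+1/k}$ as $n\to\infty$, and Main Theorem 1 applies.

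## 4 Reduction to polynomials

Let $U$ be a finite dimensional space of polynomial maps on $\mathbb R^d$, with a Euclidean norm. The evaluations $g\mapsto g(b)_l$ form a unit with values in $U^*$. Denote its determinants by $\Delta_n(U,S)$.

Let $V$ be an infinite dimensional space of polynomial maps, and $V_{\le m}$ its elements of degree at most $m$. The polynomials $\det(g_i(b_h)_{l_h})_{i,h\le n}$, $g_i\in V$, generate a finitely generated ideal. So $\Delta_n(V_{\le m},S)$ is independent of $m$, up to $\asymp$, once $m$ is large in terms of $n$. We denote it by $\Delta_n(V,S)$, and define $\kappa_n(V)$ from it.

In Section 2.3, put
$$W_j=\operatorname{span}\{(b\cdot x)^j\mid x\in X\cap\mathbb R^N\},\qquad W=\bigoplus_{i\ge0}W_{Qi+1},\qquad V=W^{\oplus M}.$$

**Lemma 3** *For the units of Sections 2.2 and 2.3, $\Delta_n(S)\asymp\Delta_n(V,S)$.*

**Proof** In Section 2.2, put $X=\mathbb C^N$. Take a closed ball about $0$ containing the support of $q$. A function analytic near this ball is zero in $\mathcal H$ if and only if all its homogeneous Taylor parts at $0$ vanish on $X$. Hence the functionals $\ell$ which evaluate a component of such a part at a real point of $X$ are well defined on the classes of these functions, and separate them.

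The maps $b\mapsto(\ell\phi_l(b))_l$ span $V$. For the unit (2), this holds because averaging over $G$ projects onto the equivariant maps.

Fix $l_1,\dots,l_n$. Put $F=\phi_{l_1}(b_1)\wedge\dots\wedge\phi_{l_n}(b_n)$, and let $F'$ be the same wedge for $V_{\le m}$, with $m$ large. At a point of $B^n$, the derivatives of $F$ of order less than $s$ span a finite dimensional space. Its dual is spanned by the inner products $\langle\cdot,\xi\rangle$, and also by the wedges of the functionals $\ell$. Both kinds of functionals commute with differentiation in $\mathbf b$.

So the germs $\langle F,\xi\rangle$ and the components of $F'$ generate the same ideal modulo every power of the maximal ideal. By Krull's theorem, they generate the same ideal. By compactness, $\|F'\|\lesssim\|F\|$ and $|\langle F,\xi\rangle|\le C_\xi\|F'\|$ on $B^n$. The uniform boundedness principle gives $\|F\|\lesssim\|F'\|$. Q.E.D.

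**Lemma 4** (1) *$\Delta_{\mu n}(U^{\oplus\mu},S)\asymp\Delta_n(U,S)^\mu$.*

(2) *If functionals $\ell_i$ on $U$ satisfy $|\ell_i(g)|\le L\sup_S|g|$, then $\|\ell_1\wedge\dots\wedge\ell_n\|\lesssim L^n\Delta_n(U,S)$.*

(3) *Fix a linear map $\iota:U'\to U$. If $\sup_{S'}|g|\le L\sup_S|\iota g|$ for all $g\in U'$, then $\Delta_n(U',S')\lesssim L^n\Delta_n(U,S)$.*

**Proof** The greedy numbers of $U^{\oplus\mu}$ may be taken to be those of $U$, each repeated $\mu$ times. This gives (1). In (2), the Hahn–Banach theorem puts $\ell_i/L$ in a fixed multiple of the absolutely convex hull of the evaluations on $S$, and the wedge is multilinear. In (3), each evaluation on $S'$ has the form $\ell\circ\iota$ with $\ell$ as in (2). Q.E.D.

Let $\mathcal P=\mathbb R[b]$, and let $\mathcal E\subset B$ be an ellipsoid centered at $0$. In suitable orthonormal coordinates, $\mathcal E=\operatorname{diag}(t^{w_i})B$ with $t=|\mathcal E|$, $w\ge0$ and $|w|=1$. For $P=\sum P_\alpha b^\alpha$ of bounded degree, $\sup_{\mathcal E}|P|\asymp\max t^{w\cdot\alpha}|P_\alpha|$. Therefore, for $U\subset\mathcal P$,
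$$\Delta_n(U,\mathcal E)\asymp\max_I\ \chi_I\,t^{w(I)},\qquad w(I)=\sum_{\alpha\in I}w\cdot\alpha . \tag{5}$$
Here $I$ runs over sets of $n$ exponents, and $\chi_I$ is the norm of the wedge of the functionals $P\mapsto P_\alpha$, $\alpha\in I$, on $U$.

**Lemma 5** *Let $A$ be $B$ or the closure of $B\setminus\frac12B$, and fix $m\ge1$. For every compact $S\subset A$ with $|S|>0$, there is an ellipsoid $\mathcal E\subset B$ centered at $0$, with $|\mathcal E|\gtrsim|S|$, such that the following hold.*

(1) *$\Delta_n(U,\mathcal E)\lesssim\Delta_n(U,S)$ for every graded translation invariant $U\subset\mathcal P_{\le m}$.*

(2) *$A$ contains a ball $B'$, with radius $\gtrsim$ the shortest semiaxis of $\mathcal E$, such that $\sup_{B'}|P|\lesssim\sup_S|P|$ for all $P\in\mathcal P_{\le m}$.*

**Proof** Take an Auerbach basis $P_i$ of $\mathcal P_{\le m}$ for the norm $\sup_S$. That is, $\sup_S|P_i|=1$, and the coefficients of any $P$ in this basis are bounded by $\sup_S|P|$. Put
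$$\hat S=\{b\in A\mid|P_i(b)|\le1\text{ for all }i\}\supset S .$$
Let $h$ be the distance to the complement of $\hat S$, and $h_0=\max h>0$.

The graph of $((P_i)_i,h/h_0)$ over $\hat S$ is semialgebraic, with bounded size and complexity. By the Yomdin–Gromov lemma [7], it is the union of the images of boundedly many maps from $(0,1)^d$, whose derivatives up to order $m$ are bounded independently of $S$. Denote their $b$-components by $\psi$.

We have $|\nabla h|=1$ almost everywhere on $\hat S$. So the area formula gives a map $\psi$ and a point $u$ such that $y=\psi(u)$ and $T=d\psi(u)$ satisfy $|\det T|\gtrsim|S|$ and $|\nabla h(y)|=1$. Put $\mathcal E=c\,TB$, with a small constant $c$.

Since $(h/h_0)\circ\psi$ has bounded derivative, $|T^{\mathsf T}\nabla h(y)|\lesssim h_0$. So a ball of radius $h_0$ in $\hat S$ satisfies (2).

The Taylor coefficients of $P\circ\psi$ at $u$, up to order $m$, are $\lesssim\sup_S|P|$. For $P\in U$, write $P=\sum_jP^{(j)}(\cdot-y)$ with $P^{(j)}\in U$ homogeneous of degree $j$. This change of coordinates on $U$ is bounded and has bounded inverse. The Taylor part of $P\circ\psi$ of degree $j$ is $P^{(j)}\circ T$ plus a linear function of $P^{(0)},\dots,P^{(j-1)}$.

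Thus the matrix of the Taylor coefficients is block triangular. Every nonzero minor of its block diagonal part equals the corresponding minor of the whole matrix. The largest $n\times n$ minor of the block diagonal part is $\asymp\Delta_n(U,\mathcal E)$. Lemma 4 (2) now gives (1). Q.E.D.

Finally, put
$$\Lambda_n(v)=\frac k{k+1}\Big(\frac{k!}v\Big)^{1/k}n^{1+1/k}\ \sim\ \sum_{i\le n}\Big(\frac{k!\,i}v\Big)^{1/k}.$$
Note that $\Lambda_{\mu n}(\mu v)=\mu\Lambda_n(v)$. By Main Theorem 1 and Lemma 3,
$$\kappa_n(V)\sim\Lambda_n(v)\quad\Longrightarrow\quad\frac{(2\lambda)^{k+1}}{p^k}\to\frac{(1+1/k)^k}{k!}\,v . \tag{6}$$

## 5 Proof of Main Theorem 2: Part 1

In this section we prove part (1).

### 5.1 Step 1

Choose homogeneous $g_1,\dots,g_\mu\in V$ whose values at some point are linearly independent. Let $H=(g_i\cdot g_j)$ be their Gram matrix, and put $h=(\det H)^Q\ne0$. Define
$$\iota f=\sum_if_ig_i\quad(f\in R^{\oplus\mu}),\qquad \iota'g=(\det H)^{Q-1}\operatorname{adj}(H)\,(g_j\cdot g)_j\quad(g\in V).$$
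The polynomial $h$ and the entries of $\iota'g$ come from invariants of degrees $\equiv2\mu Q\equiv0\pmod Q$, so they lie in $R$. In particular $k\ge1$. By Cramer's rule,
$$\iota'\iota f=hf,\qquad\iota\iota'g=hg .$$
Hence $|h||f|\lesssim|\iota f|$ and $|h||g|\lesssim|\iota'g|$ pointwise on $B$.

By (3), we have $|h|\gtrsim|S|^{\deg h}$ on a compact $S'\subset S$ with $|S'|\ge|S|/2$. Applying Lemma 4 (3) to $\iota$ and to $\iota'$, we obtain
$$|\kappa_n(V)-\kappa_n(R^{\oplus\mu})|\le n\deg h .$$
Also $\kappa_{\mu n}(R^{\oplus\mu})=\mu\kappa_n(R)$ by Lemma 4 (1). By (6) and monotonicity in $n$, it remains to prove that $\mathfrak v=\mathfrak v(R)$ is positive and finite, and that
$$\kappa_n(R)\sim\Lambda_n(\mathfrak v). \tag{7}$$

### 5.2 Step 2

Fix finitely many homogeneous generators $F_i$ of $R$, with degrees between $1$ and $e_0$.

**Lemma 6** (1) *A homogeneous ideal $J\subset\mathfrak m$ of finite codimension satisfies $J\subset\mathfrak m^{\lceil1/(e_0c(J))\rceil}$. Consequently $0<\mathfrak v<\infty$.*

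(2) *Let a test $(S_\nu,t_\nu)$ have cost at most $c$ and ideal $\mathfrak a$, and let $s\in\mathbb N$. Then there is a test $(S'_\nu,t_\nu)$ of cost at most $c+d/s$, such that $S'_\nu$ tends to $\{0\}$ and $\operatorname{diam}S'_\nu\le t_\nu^{1/s}$. Its ideal contains $\mathfrak m^s$ and the ideal $\operatorname{top}(\mathfrak a)$ of highest degree forms of $\mathfrak a$.*

**Proof** (1) Let $0\ne f\in J$ be homogeneous, and let $f_\nu\to f$ with bounded degree. Some directional derivative of $f$ of order $\deg f$ is a nonzero constant. The same derivative of $f_\nu$ is bounded below on $B$ for large $\nu$. So (3) gives $c(J)\ge1/\deg f$, which proves the inclusion. It follows that $\mathfrak v\ge e(\mathfrak m)/e_0^k$. Small balls about $0$ show that $c(\mathfrak m)\le d$, so $\mathfrak v<\infty$.

(2) Choose finitely many $f\in\mathfrak a$ whose highest forms generate $\operatorname{top}(\mathfrak a)$, with their sequences $f_\nu$. Let $\vartheta_\nu\to0$ sufficiently slowly. Then $\vartheta_\nu^{\deg f}f_\nu(b/\vartheta_\nu)$ tends to the highest form of $f$, and it is $O(t_\nu)$ on $\vartheta_\nu S_\nu$. We can also arrange $\log\vartheta_\nu/\log t_\nu\to0$, so that the cost is unchanged.

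Cover $B$ by $O(t_\nu^{-d/s})$ closed cubes of diameter $t_\nu^{1/s}$, and let $S'_\nu$ be the largest resulting piece of $\vartheta_\nu S_\nu$. Take $y_\nu\in S'_\nu$. The polynomials $F_i-F_i(y_\nu)$ tend to $F_i$ and are $O(t_\nu^{1/s})$ on $S'_\nu$. So the new ideal contains $\mathfrak m^s$. Q.E.D.

We use the following result [6, Lemma 13]. Let $(R,\mathfrak m)$ be an analytically irreducible Noetherian local domain of dimension $k$, with algebraically closed residue field, and let $\delta,\eta\in(0,1)$. Then, for all large $s$,
$$\mathfrak m^s\subset J\subset\mathfrak m^{\lceil\delta s\rceil}\quad\Longrightarrow\quad k!\dim R/J\ge(1-\eta)\,e(J). \tag{8}$$
It applies to the localization of our $R\otimes\mathbb C$ at $\mathfrak m$, because its completion is a subring of $\mathbb C[[b]]$.

**Lemma 7** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $0<c\le c_\eta$, and a test with ideal $\mathfrak a$ has cost at most $c$, then*
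$$k!\dim R/\mathfrak a\ge\frac{(1-\eta)\,\mathfrak v}{(1+\eta)^kc^k}.$$

**Proof** Put $s=\lceil d/(\eta c)\rceil$ and $J=\operatorname{top}(\mathfrak a)+\mathfrak m^s$. Then $\dim R/J\le\dim R/\mathfrak a$. By Lemma 6 (2), $J$ is proper and $c(J)\le(1+\eta)c$. By Lemma 6 (1), for $c\le1$ we have $J\subset\mathfrak m^{\lceil\delta s\rceil}$ with $\delta=\eta/(4de_0)$. Now apply (8) and $e(J)\ge\mathfrak v/c(J)^k$. Q.E.D.

### 5.3 Step 3

We prove the upper bound in (7). Fix $\eta$ and $n$, and work with $R_{\le m}$ for a large $m\ge ne_0$. Put
$$\beta_i=\max\Big\{\frac1{c_\eta},\ (1+\eta)\Big(\frac{k!\,i}{(1-\eta)\mathfrak v}\Big)^{1/k}\Big\}.$$
We claim that $\rho_i(S)\gtrsim|S|^{\beta_i}$ for $i\le n$.

If not, there are sets $S_\nu$ for which $t_\nu=\rho_i(S_\nu)$ satisfies $t_\nu/|S_\nu|^{\beta_i}\to0$. They form a test of cost at most $1/\beta_i$. The annihilator in $R_{\le m}$ of the first $i-1$ greedy vectors has codimension $i-1$, and its elements of norm $1$ are bounded by $t_\nu$ on $S_\nu$. Pass to a subsequence along which these annihilators converge. Their limit lies in the ideal $\mathfrak a$ of the resulting test.

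Consider the images in $R/\mathfrak a$ of the spans of products of at most $l$ generators, for $0\le l\le n$. They increase with $l$ and have dimension at most $i-1<n$. So two consecutive images coincide, and they are then all of $R/\mathfrak a$. Thus $\dim R/\mathfrak a\le i-1$. But Lemma 7 gives $\dim R/\mathfrak a\ge i$. This proves the claim.

By (4), $\kappa_n(R)\le\beta_1+\dots+\beta_n$. Letting $n\to\infty$ and then $\eta\to0$, we get $\limsup\kappa_n(R)/\Lambda_n(\mathfrak v)\le1$.

### 5.4 Step 4

Take $J$ as in the definition of $\mathfrak v$, and $c>c(J)$. Apply Lemma 6 (2) with a large $s$. We obtain a test whose ideal contains $J$, with $|S_\nu|\ge t_\nu^c$, $\operatorname{diam}S_\nu\le t_\nu^{1/s}$, and points $y_\nu\in S_\nu$ tending to $0$.

Choose a homogeneous basis $f_1,f_2,\dots$ of $R$ adapted to the powers of $J$, with orders $s_1\le s_2\le\cdots$. Thus $f_i\in J^{s_i}$ and $\#\{i\mid s_i<l\}=\dim R/J^l$. So $s_i\sim(k!\,i/e(J))^{1/k}$.

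Fix $n$. Each $f_i$ is a limit of elements $f_{i,\nu}\in R$ of bounded degree which are $O(t_\nu^{s_i})$ on $S_\nu$. For all but finitely many $i$, we make a different choice, which does not raise the degree. If $\deg f_i\ge e_0ss_n$, write $f_i$ as a weighted homogeneous polynomial in the generators, and substitute $F_l-F_l(y_\nu)$ for each $F_l$. Every monomial has at least $ss_n$ factors, so the result is $O(t_\nu^{s_n})$ on $S_\nu$.

For large $m$, the $f_{i,\nu}$ with $\deg f_i\le m$ now lie in $R_{\le m}$ and converge to a basis of it. They are $O(t_\nu^{\min(s_i,s_n)})$ on $S_\nu$. Expanding minors in this basis gives
$$\Delta_n(R,S_\nu)\lesssim t_\nu^{s_1+\dots+s_n}.$$
Hence $\kappa_n(R)\ge(s_1+\dots+s_n)/c\sim\Lambda_n(c^ke(J))$. Taking the infimum over $c$ and $J$ proves (7).

## 6 Proof of Main Theorem 2: Part 2

**Proof of (2).** The upper bound follows by taking sublevel sets of a tuple $f$ of generators of $J$.

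For the lower bound, take a test whose ideal contains $J$. The corresponding tuples $f_\nu\to f$ lie in a space of finite dimension $D$. Let $0<\gamma<\operatorname{lct}(J)$. By [10, Main Theorem 0.2], the integrals of $|f'|^{-2\gamma}$ over a complex neighborhood of $B$ are uniformly bounded for all complex tuples $f'$ near $f$ in this space.

For any $m$, consider the ideal generated by $f'(b_1),\dots,f'(b_m)$, in the variables $(f',b_1,\dots,b_m)$. By Fubini's theorem, its complex threshold near $\{f\}\times B^m$ is at least $m\gamma$. A real threshold is at least the complex one, as is seen on a resolution defined over $\mathbb R$. So the real set where $\max_i|f'(b_i)|\le Ct_\nu$, with $f'$ near $f$, has volume $O(t_\nu^{m\gamma-1})$.

This set contains the product of $S_\nu^m$ with the ball of radius $t_\nu$ about $f_\nu$. So the cost of the test is at least $\gamma-(D+1)/m$. Let $m\to\infty$.

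**Upper bounds in (3) and (4).** Take weights $w>0$ which agree on conjugate coordinates. Let $J_s$ consist of the elements of $R$ whose monomials all have weight at least $s$. The real boxes $\{|z_i|\le t^{w_i/s}\}$ give $c(J_s)\le|w|/s$. The ideal $J_s$ lies between two powers of $\mathfrak m$ with exponents proportional to $s$. So (8) gives
$$\mathfrak v\le|w|^k\liminf_{s\to\infty}k!\,s^{-k}\dim R/J_s . \tag{9}$$

**Proof of (3).** Here $R\otimes\mathbb C=\mathbb C[b]^\Gamma$. Formula (9) with $w=(1,\dots,1)$ and Molien's formula give $\mathfrak v\le N^N/\#\Gamma$.

Conversely, $\mathbb C[b]$ is a finite module of rank $\#\Gamma$ over the invariants, so $e(J\mathbb C[b])=\#\Gamma\cdot e(J)$. The inequality of [9] says that $\operatorname{lct}(J)^Ne(J\mathbb C[b])\ge N^N$. Now use (2).

**Proof of (4).** The function $\operatorname{vol}(w)$ is the integral of $e^{-w\cdot\alpha}$ over the cone of $\Sigma$, with the lattice normalization. So it is convex, and averaging $w$ with its conjugate does not increase it. Thus (9) gives the upper bound.

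Conversely, put $\gamma=\operatorname{lct}(J)$ and fix a monomial order. The leading monomials of $J^s\otimes\mathbb C$ span an ideal $J'_s\subset R\otimes\mathbb C$ of the same codimension. It lies in the initial ideal of $J^s\mathbb C[z]$. By semicontinuity [10], $\operatorname{lct}(J'_s)\le\gamma/s$.

The threshold of a monomial ideal is computed by a weight vector [13]. So there is $w^{(s)}\ge0$, with $|w^{(s)}|=1$, such that $w^{(s)}\cdot\alpha\ge s/\gamma$ for all $z^\alpha\in J'_s$. Let $w$ be a limit point of the $w^{(s)}$, and put $w'=w+(\eta,\dots,\eta)$ with $\eta>0$. Along a subsequence, $w'\ge w^{(s)}$, and hence
$$\dim R/J^s\ge\#\{\alpha\in\Sigma\mid w'\cdot\alpha<s/\gamma\}.$$
So $\gamma^ke(J)\ge\operatorname{vol}(w')$, where $|w'|=1+d\eta$. Let $\eta\to0$ and use (2).

**The end of the proof of Main Theorem 2**

## 7 Proof of Main Theorem 3

### 7.1 Step 1

Fix coordinates and $w>0$, and take a monomial order which compares $w$-weights first. The standard monomials of the ideal of $X$ are linearly independent on $X$. On $X$, every monomial is a combination of standard monomials of the same degree and no greater weight.

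The exponents of the standard monomials form a finite disjoint union of sets $\beta+\mathbb Z_{\ge0}^F$, with $F\subset\{1,\dots,N\}$ and $\#F\le k$ (a Stanley decomposition). By the Hilbert polynomial, exactly $\deg X$ pieces have $\#F=k$. Summing over these pieces, we get
$$\operatorname{vol}_X(w)=\sum_F\ \prod_{i\in F}w_i^{-1}. \tag{10}$$
The inequality of arithmetic and geometric means gives $\mathfrak v(X)\ge k^k\deg X$. Equal weights give $\mathfrak v(X)\le N^k\deg X$.

Only finitely many monomial ideals have a given Hilbert function [19]. So we may assume $|\beta|\le C$, independently of the coordinates and of $w$. If $|w|=1$ and $s\ge C$, there are therefore at least $\operatorname{vol}_X(w)(s-C)^k/k!$ standard monomials of weight at most $s$. Hence the set $I$ of the first $n$ standard monomials satisfies
$$w(I)\le K_n:=Cn+\sum_{i\le n}\big(k!\,i/\mathfrak v(X)\big)^{1/k}. \tag{11}$$
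This set is closed under division, so its elements have degree less than $n$.

### 7.2 Step 2

The space $\tilde W=\bigoplus_{j\ge0}W_j$ is graded and translation invariant. The coefficient of $b^\alpha$ in $(b\cdot x)^{|\alpha|}$ is a positive multiple of $x^\alpha$. So in (5), for $U=\tilde W_{\le m}$ and exponents of degree at most $m$, we have $\chi_I\ne0$ if and only if the monomials $x^\alpha$, $\alpha\in I$, are independent on $X$.

By (11), for all coordinates and all $w>0$ with $|w|=1$, there is such an $I$, of degrees less than $n$, with $w(I)\le K_n$. There are finitely many such $I$, so this remains true for $w\ge0$.

The numbers $\chi_I$ depend continuously on the coordinates. By compactness, $\Delta_n(\tilde W,\mathcal E)\gtrsim|\mathcal E|^{K_n+1}$ for all ellipsoids $\mathcal E\subset B$ centered at $0$. Lemma 5 (1) gives
$$\kappa_n(\tilde W)\le K_n+1\sim\Lambda_n(\mathfrak v(X)). \tag{12}$$

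### 7.3 Step 3

Choose $\xi\in\mathbb R^N$ with $\xi\cdot x\not\equiv0$ on $X$, and let $\partial$ be differentiation in $b$ along $\xi$. The real points of $X$ with $\xi\cdot x\ne0$ are Zariski dense, so $\partial W_j=W_{j-1}$. Hence the map
$$W^{\oplus Q}\to\tilde W,\qquad(P_1,\dots,P_Q)\mapsto\sum_{l=1}^Q\partial^lP_l$$
has a linear right inverse $\iota$.

Given $S$, take an Auerbach basis of $W_{\le m}$ for the norm $\sup_S$. Let $P$ be a basis element, $1\le l\le Q$ and $L\ge1$. On each line in the direction $\xi$, the set $\{|\partial^lP|>L\}$ consists of boundedly many intervals. So (3) gives $|S\cap\{|\partial^lP|>L\}|\lesssim L^{-1/Q}$.

Take $L=C|S|^{-Q}$ with a large $C$, and remove these sets from $S$. On the remaining compact set $S'$, which satisfies $|S'|\ge|S|/2$, we have $|\partial^lP|\lesssim|S|^{-Q}\sup_S|P|$ for every $P\in W_{\le m}$. Lemma 4 (3), applied to $\iota$, and Lemma 4 (1) give
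$$Q\,\kappa_n(W)\le\kappa_{Qn}(\tilde W)+Q^2n .$$
By (12), $\kappa_n(W)\le(1+o(1))\Lambda_n(\mathfrak v(X)/Q)$.

For the opposite inequality, fix coordinates and $w>0$ with $|w|=1$. In each $k$-dimensional piece, the monomials of degree $\equiv1\pmod Q$ have density $1/Q$. So (5), applied to $W$ with $t\to0$, gives $\kappa_n(W)\ge(1-o(1))\Lambda_n(\operatorname{vol}_X(w)/Q)$.

Hence $\kappa_n(W)\sim\Lambda_n(\mathfrak v(X)/Q)$. Lemma 4 (1) and (6) give the limit formula.

### 7.4 Step 4

With the pieces in (10), put $\operatorname{ch}(w)=\sum_F\sum_{i\in F}w_i$. The least total weight of a monomial basis of the forms of degree $j$ on $X$ is $\operatorname{ch}(w)j^k/k!+O(j^{k-1})$. By Mumford's criterion [21, §2], $\mathbb P(X)$ is Chow semistable if and only if
$$\operatorname{ch}(w)\le k\,|w|\deg X/N \tag{13}$$
for all coordinates and weights. By [14], it suffices to test real coordinates. Since $\operatorname{ch}(w)$ depends only on the weighted flag, they may be taken orthonormal.

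If (13) always holds, the inequality of means and Jensen's inequality give
$$\operatorname{vol}_X(w)\ge\sum_F\Big(\frac k{\sum_{i\in F}w_i}\Big)^k\ge\deg X\,\Big(\frac{k\deg X}{\operatorname{ch}(w)}\Big)^k\ge\frac{N^k\deg X}{|w|^k}.$$

Suppose that (13) fails for $w$, and put $w'=(1,\dots,1)+\eta w$. Since the ideal of $X$ is homogeneous, the same standard monomials serve for $w'$. By (10),
$$|w'|^k\operatorname{vol}_X(w')=N^k\Big(\deg X+\eta\big(k|w|\deg X/N-\operatorname{ch}(w)\big)+O(\eta^2)\Big).$$
This is less than $N^k\deg X$ for small $\eta>0$.

**The end of the proof of Main Theorem 3**

## 8 Proof of Main Theorem 4

The maps $\iota$ and $\iota'$ of Section 5.1 are injective and raise degrees by bounded amounts. With Molien's formula and summation by parts, this gives
$$n_j\sim\frac{\mu\,j^N}{\#\Gamma\cdot N!},\qquad D_j\sim\frac N{N+1}\,j\,n_j . \tag{14}$$
Let $A$ be the closure of $B\setminus\frac12B$. We first show that subsets of $A$ have a strictly smaller exponent than balls about the origin.

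**Lemma 8** *There is $\eta>0$ such that, for all large $j$ and all compact $S\subset A$,*
$$\Delta_{n_j}(V_{\le j},S)\gtrsim|S|^{(1-\eta)\,jn_j/(N+1)}.$$

**Proof** Assume $|S|>0$. The ring $\mathcal P$ is a finite graded $R$-module of rank $\#\Gamma$. So there is a nonzero homogeneous $h'\in R$ such that $h'\mathcal P$ lies in a graded free submodule of that rank. Taking the coordinates of $h'P$ gives a map $\iota'':\mathcal P\to R^{\oplus\#\Gamma}$. It raises degrees by a bounded amount, and $|h'||P|\lesssim|\iota''P|$ on $B$.

By (3), there is a compact $S'\subset S$ with $|S'|\ge|S|/2$ on which $|h|,|h'|\gtrsim|S|^{\deg hh'}$. Apply Lemma 4 to $\iota''$ and $\iota$. With $j'=j-C$ and a constant $C$ independent of $j$ and $n$, we obtain
$$\Delta_{\mu n}(V_{\le j},S)\gtrsim|S|^{Cn}\,\Delta_{n\#\Gamma}(\mathcal P_{\le j'},S')^{\mu/\#\Gamma}. \tag{15}$$

Apply Lemma 5 to $S'$ with $m=j$. Write its ellipsoid as in (5), where $t\gtrsim|S|$ and $w_N=\max w_i\ge1/N$. Put $\beta=\frac{2N+1}{2N+2}$ and $\vartheta=(1-\beta)^N$.

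The mean of $w\cdot\alpha$ over $|\alpha|\le j'$ is $j'/(N+1)$. A fraction $\vartheta+o(1)$ of these exponents satisfy $\alpha_N\ge\beta j'$, and their weights are at least $\beta j'w_N$. Discard them, and choose $n$ as large as possible such that $n\#\Gamma$ exponents remain. Then $\mu n\sim(1-\vartheta)n_j$. By (15), Lemma 5 (1) and (5),
$$\Delta_{\mu n}(V_{\le j},S)\gtrsim|S|^{Cn}\ t^{\,jn_j\left(\frac1{N+1}-\vartheta\beta w_N+o(1)\right)}. \tag{16}$$
Here $o(1)\to0$ as $j\to\infty$, uniformly in $S$.

It remains to bound the last $n_j-\mu n$ greedy numbers. For $y\in A$, the orbit $\Gamma y$ spans $\mathbb R^N$ and has centroid $0$. So it contains $N+1$ affinely independent points. A polynomial of degree at most $j$ with multiplicity greater than $Nj/(N+1)$ at each of them is zero. Indeed, if it is written as a form of degree $j$ in barycentric coordinates, all $N+1$ exponents of each monomial must be less than $j/(N+1)$.

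By equivariance, $g\in V_{\le j}$ is therefore determined by its derivatives at $y$ of order at most $Nj/(N+1)$. By compactness, these derivatives control $\|g\|$ uniformly in $y\in A$. Take for $y$ the center of the ball in Lemma 5 (2). Then
$$\sup_S|g|\gtrsim t^{\,w_NNj/(N+1)}\|g\| .$$
So every greedy number of $V_{\le j}$ is $\gtrsim t^{\,w_NNj/(N+1)}$. Combining this with (16) and (4), we get
$$\Delta_{n_j}(V_{\le j},S)\gtrsim|S|^{Cn}\ t^{\,jn_j\left(\frac1{N+1}-\frac{\vartheta w_N}{2N+2}+o(1)\right)}.$$
Since $w_N\ge1/N$, $t\gtrsim|S|$ and $n=o(jn_j)$, the lemma follows. Q.E.D.

Let $H(\mathbf b)$ be the Gram matrix of the $pM$ vectors $\phi_l(b_m)$. The singular value decomposition and the expansion in principal minors give
$$\operatorname{Vol}\{a\mid\|f_{a,\mathbf b}\|\le\epsilon\}\asymp\det(1+\epsilon^{-2}H(\mathbf b))^{-1/2}\asymp\min_{0\le n\le pM}\epsilon^n/\Delta_n(\mathbf b). \tag{17}$$
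Let $\xi_l(b)$ be a centered Gaussian field with covariance $\langle\phi_l(b),\phi_{l'}(b')\rangle$. For $t=1,\frac12,\frac14,\dots$, put
$$Y_t=\int_{tA}\exp\Big(-\frac1{2\epsilon^2}\sum_l\xi_l(b)^2\Big)db,\qquad Y=\sum_tY_t .$$
By Gaussian integration, $\mathbb EY_t^p$ and $\mathbb EY^p$ are the integrals of the middle term of (17) over $(tA)^p$ and $B^p$. In particular, $\mathbb EY^p$ is comparable to the volume in (1).

Let $j$ be as in the theorem, and put $L=n_{j-1}+(Np-D_{j-1})/j$.

*The lower bound.* For $\mathbf b\in(tB)^p$, Lemma 3 gives $\Delta_n(\mathbf b)\lesssim t^{d_1+\dots+d_n}$, where $d_1\le d_2\le\cdots$ are the degrees of a homogeneous basis of $V$. So (17) gives
$$\mathbb EY_t^p\gtrsim\epsilon^{n_{j-1}}t^{Np-D_{j-1}}\qquad\text{for }\epsilon^{1/(j-1)}\le t\le\epsilon^{1/j}.$$
Summing over $t$ gives $\mathbb EY^p\gtrsim\epsilon^L$, with an extra factor $|\log\epsilon|$ if $D_{j-1}=Np$.

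*The upper bound.* By (14), $p\sim jn_j/(N+1)$ and $n_j=o(p)$. Let $p$ be large, $i\in\{j-1,j\}$ and $p'\in\{p-1,p,p+1\}$. By Lemmas 8 and 2, $\Delta_{n_i}(V_{\le i},\mathbf b)^{-1}$ is integrable over $A^{p'}$. The function $\Delta_{n_i}(V_{\le i},\mathbf b)$ is homogeneous of degree $D_i$. So (17) and Lemma 3 give
$$\mathbb EY_t^{p'}\lesssim\epsilon^{n_i}\,t^{Np'-D_i}. \tag{18}$$

Suppose $D_{j-1}<Np$, and take $p'=p$. The bound (18) is a positive power of $t$ for $i=j-1$ and a negative power for $i=j$. Both bounds equal $\epsilon^L$ at $t=\epsilon^{1/j}$. Minkowski's inequality and summation of two geometric series give $\mathbb EY^p\lesssim\epsilon^L$.

Suppose $D_{j-1}=Np$, so that $L=n_{j-1}$. By (18) and Hölder's inequality,
$$\|Y_t\|_s\lesssim\epsilon^{L/s}\,t^{N-Np/s}\qquad\text{for all real }s\in[p-1,p+1].$$
For $t_1\le\dots\le t_p$, use the exponent $p+1$ for $Y_{t_1}$, the exponent $p(p+1)/(p+2)$ for $Y_{t_p}$, and $p$ for the other factors. Hölder's inequality gives
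$$\mathbb E(Y_{t_1}\cdots Y_{t_p})\lesssim\epsilon^L\,(t_1/t_p)^{N/(p+1)}.$$
The sum over all dyadic $t_i\ge\epsilon^L$ is $\lesssim\epsilon^L|\log\epsilon|$. The remaining shells contribute $O(\epsilon^L)$ to $Y$. Hence $\mathbb EY^p\lesssim\epsilon^L|\log\epsilon|$.

Comparison with (1) gives $2\lambda=L$ and the stated order.

**The end of the proof of Main Theorem 4**
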